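# The Capacity of In-Tool Learning: What a Model Must Memorize When It Can Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** A language model needs no parameters for the facts that its database states. Many sources, however, offer only evidence: partial or noisy statements relating one entity to others. We determine how much a model must then memorize. For every random corpus of linked pages over finite alphabets, we give an exact variational formula for the best recall accuracy attainable with $\alpha$ bits of weights per entity. A constant number of tool calls comes arbitrarily close to this accuracy. No encoding of the world in the weights, combined with any adaptive search, does better without reading a constant fraction of the corpus. The known bounds for pure memorization and pure lookup are the two extreme cases of the formula. Between them, the benefit of a tool can appear abruptly at a critical model size, and a corpus can determine every fact while saving almost no parameters.

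## 1 Introduction

Language models now draw on two stores of knowledge: their weights, and the documents they retrieve while answering. Moving knowledge from the first store to the second promises smaller models. How far this can go is a basic design question, and experiments suggest that retrieval is not a uniform substitute for parametric knowledge (Singh et al., 2026).

Houliston, Odonnat, Arnal and Cabannes (2025) settled two extreme cases. Without a tool, the number of parameters must grow linearly with the number of facts. With a database that returns each fact on request, a transformer of fixed size suffices. They also asked what counts as a fact when facts follow from one another.

This question matters most between the two extremes. A page may not give a person's birthplace, yet say that she was born in the same town as someone else. What the page is worth then depends on what the model already knows. What the model should memorize depends in turn on the pages it will be able to interpret. We solve this circular problem exactly.

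**Contributions.**

1. We define an accuracy curve $\Phi(\alpha)$ by an optimization problem that does not involve the number $N$ of entities. We prove that no model with $\alpha N$ bits and $o(N)$ adaptive calls exceeds it asymptotically (Theorem 3.1). The architecture, training algorithm and computation are unrestricted.
2. We attain $\Phi(\alpha)$ to any precision with a number of calls independent of $N$ (Theorem 4.1). Both results extend to keyword search.
3. We locate a critical model size at which accuracy jumps from near chance to one (Theorem 5.2). We also exhibit corpora that determine every fact, yet save an arbitrarily small fraction of the parameters (Theorem 5.3).

**Related work.** Blum et al. (2025) prove a threshold for path finding with a retrieval oracle, with prior knowledge modeled as a subgraph. Here prior knowledge is an arbitrary bit string, and we optimize over it. The capacity results of Giorlandino et al. (2026) and Ravfogel et al. (2026) concern models without tools.

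For pages without links, our problem is source coding with side information (Slepian and Wolf, 1973; Wyner and Ziv, 1976). Vatedka et al. (2022) study local decoding in that setting. Our cost has the form of the multistage rates of Heegard and Berger (1985) and Steinberg and Merhav (2004). Their side information is fixed in advance, whereas ours is produced by what has already been decoded.

Local inference on sparse graphs has been studied with prescribed independent hints (Kanade et al., 2016; Mossel and Xu, 2016). Linear query lower bounds are known for sparse parity systems without advice (Bogdanov et al., 2002). We know of no earlier exact tradeoff that allows both arbitrary advice of linear length and adaptive search.

The proof borrows density evolution and the area argument from iterative coding (Richardson and Urbanke, 2008; Ashikhmin et al., 2004; Méasson et al., 2009). It also uses pinning (Montanari, 2008), and the replacement of interactions by independent fields from spin glass interpolation (Franz and Leone, 2003).

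## 2 Setting

Let $\mathcal V$ be a set of $q\ge2$ values, and let $p$ be a distribution on $\mathcal V$ with full support. A *world* $X$ gives each name $u\in[N]$ a value $X_u$, drawn independently from $p$. A value may be a whole record of attributes.

The *corpus* has one page per name. The page of $u$ consists of:

- $d$ links $v_1,\dots,v_d$, independent and uniform in $[N]$;
- a text $Y_u\sim Q(\cdot\mid X_u,X_{v_1},\dots,X_{v_d})$, taken from a finite set $\mathcal Y$.

Pages are independent given the world. For example, a page may read "$u$ shares a birthplace with $v_1$ and is older than $v_2$", and may be wrong with some probability. The triple $(p,d,Q)$ is arbitrary, and is fixed as $N\to\infty$. Information is measured in bits, and $h$ denotes binary entropy.

> **Definition 2.1 (Tool-augmented model).** A model with $S$ bits and $T$ calls consists of a training map and an inference procedure, which may share random bits. The training map turns $X$ into weights in $\{0,1\}^S$. The inference procedure receives the weights and a name $o$, reads at most $T$ adaptively chosen pages, and guesses $X_o$. The *accuracy* is the probability of a correct guess for uniform $o$.

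A network with $P$ parameters of $b$ bits has $S=bP$. Training sees the entire world, but not the corpus served at test time. This covers training on any data generated from the world independently of that corpus.

**Channels.** A *channel* is a randomized observation of a value $V\sim p$. We use one letter for a channel and its output. We write $A\otimes A'$ for two observations that are independent given $V$, and $\operatorname{acc}(A)$ for the best probability of guessing $V$ from $A$.

The *page operator* $\mathcal P$ describes what a page says about its subject when each linked name is known through a channel $B$. On input $x$, the channel $\mathcal P(B)$ draws $V_1,\dots,V_d$ independently from $p$. It outputs a text from $Q(\cdot\mid x,V_1,\dots,V_d)$, together with an independent $B$-observation of each $V_i$.

> **Definition 2.2 (Schedule).** A schedule is a sequence of finite-valued *hints* $Z_1,\dots,Z_L$, jointly distributed with $V$. Write $Z^j=(Z_1,\dots,Z_j)$. Starting from a constant $E_0$, define the *beliefs* and the *evidence* by
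> $$B_j=Z^j\otimes E_{j-1},\qquad E_j=\mathcal P(B_j).$$
> The accuracy of the schedule is $\operatorname{acc}(B_L)$, and its cost is
> $$\sum_{j=1}^L I(V;Z_j\mid Z^{j-1},E_{j-1}),$$
> where the evidence is independent of the hints given $V$.

Each hint makes the pages more informative, which makes the next hint cheaper. We set
$$\Phi(\alpha)=\inf_{\delta>0}\ \sup\{\text{accuracy of a schedule of cost at most }\alpha+\delta\},$$
$$C=\min\{\alpha\ge 0:\Phi(\alpha)=1\}.$$
The curve $\Phi$ is nondecreasing and right-continuous, and $C\le H(V)$.

## 3 In-Weight Lower Bound

A schedule treats all names alike and independently. A model may instead tie millions of facts together in its weights, and use these ties to decide what to read. Our main result shows that this freedom gains nothing.

> **Theorem 3.1 (Parameter lower bound).** For every $\alpha\ge0$ and $\delta>0$ there is $c>0$ such that, for all large $N$, every model with at most $(\alpha+c)N$ bits and at most $cN$ calls has accuracy at most $\Phi(\alpha)+\delta$.

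*Proof sketch.* The full proof is in Appendix A and has three parts.

*Making the weights regular.* We fix the weights and pass to a set of worlds on which $o(N)$ further bits cannot noticeably improve predictions, except with exponentially small probability.

*Extracting a schedule.* We give every name independent synthetic evidence. The hint about a name is what the weights reveal about it, given the evidence on all other names. Applying $\mathcal P$ produces better evidence, and we repeat. By the chain rule, the resulting schedule costs at most about $S/N$, however many rounds it has. It converges to a fixed point.

*Removing the tool.* At each call, we hand over the real page and take back that name's synthetic evidence. At the fixed point, this exchange lowers a regularized Bayes risk by at most $O(1/\sqrt{TN})$. All $T$ calls together therefore gain $O(\sqrt{T/N})$. ∎

## 4 In-Tool Upper Bound

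We now show that every schedule can be carried out with few calls.

> **Theorem 4.1 (Parameter upper bound).** For every $\alpha\ge0$ and $\delta>0$ there is a constant $T$ such that, for all large $N$, some model with at most $(\alpha+\delta)N$ bits and $T$ calls has accuracy at least $\Phi(\alpha)-\delta$.

*Proof.* Take a schedule with cost at most $\alpha+\delta/2$ and accuracy at least $\Phi(\alpha)-\delta/2$. Let $c_j$ be the $j$-th term of its cost, and put $\eta=\delta/(8L)$. Split the names into blocks of size $n$, leaving out fewer than $n$ names. We encode each block by the Poisson matching method of Li and Anantharam (2021).

*Training.* A codebook contains, for every stage $j$ and every string $z$ of $n$ values of $Z_j$, a variable $\tau_j(z)\sim\mathrm{Exp}(1)$ and a uniform color in $[M_j]$, all independent. Here $\log M_j=\lceil n(c_j+2\eta)\rceil$. Draw $K$ independent codebooks and assign them cyclically to the blocks.

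For a block with values $x$, choose in turn
$$z_j=\arg\min_z \frac{\tau_j(z)}{P(z\mid x,z^{j-1})},$$
where $P$ is the $n$-fold product law of the schedule. Then $z_j$ has law exactly $P(\cdot\mid x,z^{j-1})$. Store only its color. This uses at most $(\alpha+\delta)N$ bits when $n$ is large.

*Decoding one stage.* Suppose we know $z^{j-1}$ and a vector $e$ of independent $E_{j-1}$-observations of $x$, generated independently of the block's codebook. Among the strings of the stored color, output the minimizer of $\tau_j(z)/P'(z)$, where $P'(z)=P(z\mid z^{j-1},e)$.

Condition on $(x,z^{j-1},e)$ and abbreviate $P(z)=P(z\mid x,z^{j-1})$. The encoder's minimum $\sigma=\tau_j(z_j)/P(z_j)$ is $\mathrm{Exp}(1)$ and independent of $z_j$. Given $(z_j,\sigma)$, each other $\tau_j(z)$ is distributed as $\sigma P(z)+\mathrm{Exp}(1)$. So $z$ has the stored color and beats $z_j$ with probability at most
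$$\frac{\sigma P'(z)P(z_j)}{M_jP'(z_j)}.$$
Summing over $z$ and averaging over $\sigma$ bounds the error by $P(z_j)/(M_jP'(z_j))$. Without the conditioning, $\log(P(z_j)/P'(z_j))$ is a sum of $n$ bounded independent variables of mean $c_j$. Hoeffding's inequality gives an error probability of $2^{-\Omega(n)}$.

*Inference.* The routine $\mathrm{Resolve}(\text{block},j)$ returns $B_1,\dots,B_j$ for each name in the block. If $j>1$, it reads the block's $n$ pages and runs $\mathrm{Resolve}(\cdot,j-1)$ on the block of each link. This supplies $E_1,\dots,E_{j-1}$ for each name. It then decodes $z_1,\dots,z_j$ in order. To answer $o$, resolve its block at level $L$ and guess from $B_L$.

The recursion has at most $m=(nd+1)^L$ nodes and makes at most $nm$ calls. With probability at least $1-m^2/K-o(1)$, it meets no left-out name and all its nodes have distinct codebooks. This event depends only on $o$ and the links. On it, the variables computed from the true hints have the laws of Definition 2.2, and each block's evidence is independent of its codebook given its values. All decodings then succeed except with probability $mL\,2^{-\Omega(n)}$. Choose $n$ large, and then $K$ large. ∎

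The codebooks can be fixed by averaging. They do not depend on the world, and their size does not grow with $N$.

> **Corollary 4.2 (Capacity).** The best limiting accuracy with $(\alpha+o(1))N$ bits and $o(N)$ calls is exactly $\Phi(\alpha)$. In particular, accuracy $1-o(1)$ is attainable if and only if $\alpha\ge C$.

This follows from the two theorems by letting $\delta\to0$ slowly.

**Keyword search.** A search engine returns every document that mentions a name. To model this, draw $\mathrm{Poisson}(\lambda N/r)$ documents. Each lists $r$ independent uniform names and has a text drawn from a fixed finite channel applied to their values. A call on $u$ returns all documents listing $u$.

Let $\Phi_m$ be the curve for the following page law. The page of $u$ holds a number of documents that is $\mathrm{Poisson}(\lambda)$ conditioned to be at most $m$. Each document has $u$ in a uniform position and its own $r-1$ links in the others.

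> **Corollary 4.3 (Keyword search).** Theorems 3.1 and 4.1 hold for keyword search, with $\Phi(\alpha)=\inf_{\delta>0}\sup_m\Phi_m(\alpha+\delta)$.

The proof is in Appendix A.5.

## 5 Controlled Examples

**The two extremes.** Let $d=0$. Every schedule costs at least $I(V;Z^L\mid Y)$, with equality when $Z_1$ is constant. Thus $\Phi$ is the Wyner–Ziv curve and $C=H(V\mid Y)$. Blank pages give $C=H(V)$, the rate in Theorem 3.2 of Houliston et al. Pages with $Y=V$ give $C=0$, the rate in their Theorem 4.2.

**Purely relational pages.** Let $V$ be uniform on $\{\pm1\}$. In the *$(k,r)$-parity corpus*, the page of $u$ has $k$ groups of $r$ links. For each group, it states the product of $X_u$ and the $r$ linked values.

For a channel $A$, let $\beta(A)=\mathbb E[\mathbb E[V\mid A]^2]$, so that
$$\frac{1+\beta(A)}2\le\operatorname{acc}(A)\le\frac{1+\sqrt{\beta(A)}}2.$$
For a schedule, write $\zeta_j=\beta(Z^j)$, $\beta_j=\beta(B_j)$ and $\beta_0=0$.

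> **Lemma 5.1.** With $\eta_j=k\beta_{j-1}^r$, we have $1-\beta_j\ge(1-\eta_j)(1-\zeta_j)$ and
> $$I(V;Z_j\mid Z^{j-1},E_{j-1})\ge(1-\eta_j)\,I(V;Z_j\mid Z^{j-1}).$$

*Proof.* The case $j=1$ is immediate. For $j>1$, the evidence consists of $k$ observations that are independent given $V$. Each is a sign $\sigma$ with likelihood $(1+\sigma mV)/2$. The bias $m$ is the product of the posterior means of $r$ linked values. It is observed, is independent of $V$, and satisfies $\mathbb Em^2=\beta_{j-1}^r$.

One observation turns a posterior variance $1-b^2$ into $(1-b^2)(1-m^2)/(1-b^2m^2)$ on average. Also, $I(Z;\sigma)\le m^2I(Z;V)$ for every Markov chain $Z-V-\sigma$ and every law of $V$ (Ahlswede and Gács, 1976). Hence
$$I(V;Z\mid\sigma)=I(V;Z)-I(Z;\sigma)\ge(1-m^2)I(V;Z).$$
Apply both bounds conditionally $k$ times, and use $(1-x)^k\ge1-kx$. ∎

> **Theorem 5.2 (Emergence at a critical size).** Let $r=2$ and $k\ge90$. Then
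> $$C=\frac{1+O(1/k)}{8k\ln2},\qquad\text{and}\qquad \Phi(\alpha)\le\frac12+\frac1{\sqrt{8k}}\quad\text{for }\alpha<\frac{1-1/(4k)}{8k\ln2}.$$
> Moreover, $\Phi$ takes no value in $(3/4,1)$.

*Proof.* *Below the threshold.* Lemma 5.1 gives $\beta_j\le\zeta_j+k\beta_{j-1}^2$. So $\beta_j\le1/(2k)$ for as long as $\zeta_j\le1/(4k)$. If $J$ is the first stage with $\zeta_J>1/(4k)$, the lemma and Pinsker's inequality bound the cost from below by
$$\Big(1-\frac1{4k}\Big)I(V;Z^J)\ge\Big(1-\frac1{4k}\Big)\frac{\zeta_J}{2\ln2}\ge\frac{1-1/(4k)}{8k\ln 2}.$$
A cheaper schedule has no such stage. It has $\beta_L\le1/(2k)$, which gives the accuracy bound.

*The jump.* Suppose guessing from $B_j$ has error $e\le1/4$. Each statement gives an independent vote on $V$, wrong with probability $e'=2e(1-e)$. The majority fails with probability at most
$$\big(4e'(1-e')\big)^{k/2}\le8e\,(15/16)^{k/2-1}\le e/2.$$
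Appending constant hints therefore drives the error to zero at no cost.

*Above the threshold.* Put $s=\beta/(1-\beta)$. If $\beta(A)>0$, then $\mathbb E[V\mid A]/\beta(A)$ equals $V$ plus noise of conditional mean zero and variance $1/s(A)$. The best linear combination of such estimates shows that $s(A\otimes A')\ge s(A)+s(A')$.

Let $Z_1$ be a binary symmetric channel with $s(Z_1)=s_*=(1+5/k)^2/(4k)$, and let all later hints be constant. The cost is $(1+O(1/k))/(8k\ln2)$, and
$$s(B_j)\ge g(s(B_{j-1})),\qquad g(s)=s_*+\frac{ks^2}{(1+s)^2}.$$
For $s\le4/k$, the AM–GM inequality gives $g(s)\ge s(1+5/k)/(1+4/k)$, and $g(0)>0$. For $4/k\le s\le1$, we have $g(s)\ge s_*+s$. Thus $g(s)>s$ on $[0,1]$, and some $B_j$ has $s(B_j)\ge1$. Its accuracy is at least $3/4$, so the previous step applies. ∎

The hint used here is a faint impression of every fact. A schedule that instead reveals a random subset of facts exactly has $I(V;Z^J)=\zeta_J$. By the same lower bound, it pays a factor of at least $2\ln2-O(1/k)$ more to reach the jump.

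> **Theorem 5.3 (A complete corpus can be nearly useless).** Let $k=2$ and let $r\ge2$ be even. With probability $1-O(1/N)$, Gaussian elimination on the whole corpus recovers the world, with no weights at all. Yet $C\to1=H(V)$ as $r\to\infty$.

*Proof.* Flip the values of a set of $\theta N$ names, with $0<\theta<1$, and let $t=(1-2\theta)^r$. All statements are preserved with probability
$$\Big[\Big(\frac{1-t}2\Big)^{\theta}\Big(\frac{1+t}2\Big)^{1-\theta}\Big]^{2N}\le2^{-2Nh(\theta)}\le\binom N{\theta N}^{-2}.$$
The sum over all such sets is $O(1/N)$. Flipping every value changes every statement, since $r+1$ is odd. This proves uniqueness of the solution.

Fix $\delta\in(0,1/2)$ and take $r$ with $2(1-\delta/2)^r\le\delta$. By Lemma 5.1 and induction, $\beta_j\le1-\delta/2$ for as long as $\zeta_j\le1-\delta$. A schedule with accuracy close enough to one therefore has a first stage $J$ with $\zeta_J>1-\delta$. Its cost is at least $(1-\delta)I(V;Z^J)$. Since $h((1+b)/2)\le\sqrt{1-b^2}$, this is at least $(1-\delta)(1-\sqrt\delta)$. ∎

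## 6 Discussion

The effective amount of knowledge that a searching model must hold is $CN$ bits. In general this is neither the entropy of the world nor its entropy given the corpus. It is the least information that makes the corpus interpretable through a few reads. A larger search budget cannot replace these bits until the model reads a constant fraction of the corpus for each question.

The large savings of in-tool learning therefore rely on someone having already turned evidence into stated facts. Where that has not been done, a small increase in model size can be worth more than any sublinear number of calls.

**Limitations.** Values are independent across names, and links are uniformly random. The lower bound does not cover weights trained on the very pages served at test time. The formula for $\Phi$ is free of $N$, but we do not bound the number or the alphabets of the hints. The upper bound is information-theoretic: its constants may be large, and we do not show that gradient descent finds it.

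# Appendix

## A Theoretical Details

### A.1 Comparing channels

Write $A\preceq A'$ if $A$ can be obtained by randomly post-processing $A'$. Up to equivalence, a channel is determined by the law of its posterior $\pi$. This is a law with mean $p$ on the simplex $\Delta$ of distributions on $\mathcal V$. We identify the two and use weak convergence, so channels form a compact metric space.

A *payoff* is a function $f:\mathcal V\times\mathcal A\to[0,1]\cap\mathbb Q$, where $\mathcal A=\{1,\dots,|\mathcal A|\}$ is a finite set of actions. There are countably many payoffs. For any law $\Lambda$ on $\Delta$, put
$$\operatorname{val}_f(\Lambda)=\int\max_a\sum_x\pi(x)f(x,a)\,d\Lambda(\pi).$$
By the theorem of Blackwell (1953), the following are equivalent:

- $A\preceq A'$;
- $\operatorname{val}_f(A)\le\operatorname{val}_f(A')$ for all payoffs $f$;
- $\mathbb Eg(\pi_A)\ge\mathbb Eg(\pi_{A'})$ for all continuous concave $g$.

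In particular, an increasing sequence of channels converges, since all its limit points are equivalent.

The operator $\mathcal P$ is monotone. We extend it to any law $\Lambda$ on $\Delta$: draw $\pi_i\sim\Lambda$ and $V_i\sim\pi_i$ independently, and output $\pi_1,\dots,\pi_d$ and the text. This extension is continuous. Indeed, for continuous $g$, extended homogeneously to the nonnegative orthant,
$$\mathbb Eg(\pi_{\mathcal P(\Lambda)})=\int\sum_yg\Big(\Big(p(x)\sum_{x_1,\dots,x_d}Q(y\mid x,x_1,\dots,x_d)\prod_i\pi_i(x_i)\Big)_{x}\Big)\,d\Lambda^{\otimes d}.$$

Let $A^\varepsilon$ output $A$ and, independently with probability $\varepsilon$, also the input. Let $A(X)$ be the vector of independent $A$-observations of $X_1,\dots,X_N$.

> **Lemma A.1.** If $A_n\to A$ and $\varepsilon>0$, then $A_n\preceq A^\varepsilon$ for all large $n$.

*Proof.* Couple the posteriors so that $\pi_n\to\pi$ almost surely. After subtracting an affine function, it suffices to consider concave $g\ge0$ vanishing at the vertices. We must show $\mathbb Eg(\pi_n)\ge(1-\varepsilon)\mathbb Eg(\pi)$ for all such $g$ at once.

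For $a,b\in\Delta$, let $t(a,b)=\min_{x:\,b(x)>0}a(x)/b(x)\le1$. Then $a$ is a mixture that gives weight $t(a,b)$ to $b$, so $g(a)\ge t(a,b)g(b)$. If $b$ has support $\mathcal U$, this gives
$$\mathbb Eg(\pi)\ge g(b)\,\mathbb E\min_{x\in \mathcal U}\pi(x).$$
The last factor is positive whenever $\pi$ has support $\mathcal U$ with positive probability. Hence $g(\pi)\le M\,\mathbb Eg(\pi)$ almost surely, with $M$ independent of $g$. Therefore
$$\mathbb Eg(\pi_n)\ge\mathbb E[t(\pi_n,\pi)g(\pi)]\ge\big(1-M\,\mathbb E[1-t(\pi_n,\pi)]\big)\mathbb Eg(\pi).$$
Finally, $t(\pi_n,\pi)\to1$ almost surely. ∎

> **Lemma A.2.** There is a countable family $\mathcal F$ of finite-output channels with the following property. If $E_n\to E$ and $\delta>0$, there are $F\in\mathcal F$ and $\theta<1/2$ such that:
> 1. $E\preceq F$ and $h(\theta)+\theta\log|F|<\delta$, where $|F|$ is the size of the output alphabet;
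> 2. for large $n$, a post-processing of $E_n$ is within total variation $\theta$ of $F$ on every input.

*Proof.* Let $b$ be the empirical distribution of $m$ samples from $\pi_E$. It lies in a grid $\Delta_m$ of at most $(m+1)^q$ points. Let $\nu$ be its law. Round each $\nu(b)$ down to a multiple $\tilde\nu(b)$ of $1/(m|\Delta_m|)$.

On input $x$, let $F$ output $b$ with probability $\tilde\nu(b)b(x)/p(x)$, and otherwise reveal $x$. Only countably many channels arise in this way. Jensen's inequality gives $E\preceq\nu\preceq F$.

Post-process $E_n$ by the same sampling. The joint law of input and output converges to $\mathbb E[\pi_E(x)\Pr(b\mid\pi_E)]$, because the integrand is a polynomial in $\pi_E$. The $\ell_1$ distance from this limit to $b(x)\nu(b)$ is at most $\mathbb E\|\pi_E-b\|_1\le\sqrt{q/m}$. Rounding moves mass at most $1/m$. So $\theta=2\sqrt{q/m}/\min_xp(x)$ satisfies the second claim. Since $\log|F|=O(\log m)$, a large $m$ satisfies the first. ∎

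### A.2 Pinning

Let $G_k$ list $k$ independent uniform names, called *pins*, with their values. The following lemma is a version of the pinning lemma of Montanari (2008).

> **Lemma A.3.** Let $(X,U,R)$ have any joint law, with $R$ finite-valued. Let the pinned names and $v,v_1,\dots,v_d$ be uniform, independent of each other and of $(X,U,R)$. Then
> $$\sum_{k<K}I(R;X_v\mid v,U,G_k)\le H(R\mid U).$$
> Let $\kappa_k$ be the expected KL divergence of the conditional law of $(R,X_{v_1},\dots,X_{v_d})$, given $(U,G_k,v_1,\dots,v_d)$, from the product of its $d+1$ marginals. Then
> $$\sum_{k<K}\kappa_k\le d^2\log q+d\,H(R\mid U).$$

*Proof.* The first sum equals $I(R;G_K\mid U)$ by the chain rule. For the second, put $a_k=H(X_v\mid v,U,G_k)$ and $a'_k=H(X_v\mid v,U,G_k,R)$. The chain rule gives
$$\kappa_k=\sum_{i<d}\big[(a_k-a_{k+i})+(a_{k+i}-a'_{k+i})\big].$$
For each $i$, the first differences telescope over $k$ to at most $i\log q$. The second differences sum to at most $H(R\mid U)$, by the first claim. ∎

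### A.3 Regular sets of worlds

Consider nonempty sets $\Omega_N\subseteq\mathcal V^N$, defined for infinitely many $N$. A *refinement* consists of subsets $\Omega'_N\subseteq\Omega_N$, along a subsequence, with $p^{\otimes N}(\Omega'_N)\ge2^{-o(N)}p^{\otimes N}(\Omega_N)$. For $a\in\mathcal A^N$, write $\bar f(x,a)=\frac1N\sum_uf(x_u,a_u)$.

> **Lemma A.4 (Regularity).** There is a refinement such that the following holds for $X\sim p^{\otimes N}(\cdot\mid\Omega'_N)$. Let $\varepsilon>0$, let $f$ be a payoff, and let $E^{(N)}\to E$ along any subsequence. For uniform $v$, suppose that the best expected payoff for $X_v$, given $(v,G_{\lceil\varepsilon N\rceil},E^{(N)}(X))$, tends to $b$. Then for every $\kappa>0$ there is $\eta>0$ such that, for large $N$ in the subsequence and every map $\phi$,
> $$\Pr\big[\bar f(X,\phi(E(X)))>b+\kappa\big]\le2^{-\eta N}.$$

*Proof.* *Constructing the refinement.* Fix $F\in\mathcal F$ and a payoff $f$, and condition $X$ on the current sets. Let $s$ be the supremum of the numbers $s'$ with
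$$\limsup_N\frac1N\log\max_\phi\Pr[\bar f(X,\phi(F(X)))\ge s']=0.$$
Along a subsequence, some maps $\phi_N$ reach payoff $s-o(1)$ with probability $\rho_N=2^{-o(N)}$. Keep the worlds on which their conditional success probability is at least $\rho_N/2$. These worlds have probability at least $\rho_N/2$, so they form a refinement. It has two properties.

- **(U)** For each $\kappa>0$, every map $\phi$ reaches payoff $s+\kappa$ from $F(X)$ with probability at most $2^{-\Omega(N)}$, uniformly in $\phi$.
- **(L)** In every remaining world, $\phi_N$ reaches payoff $s-o(1)$ with probability at least $2^{-o(N)}$, uniformly in the world.

Both properties survive further refinement. Enumerate the pairs $(F,f)$ and refine successively, obtaining sequences $\Omega^{(i)}$. Choose increasing $N_i$ such that $\Omega^{(i)}_{N_i}$ has relative probability at least $2^{-N_i/i}$ in $\Omega_{N_i}$. These sets form a refinement satisfying (U) and (L) for every pair.

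*Proving the bound.* Take $F$ and $\theta$ from Lemma A.2 with $\delta=\varepsilon\kappa^2/4$. Since $E\preceq F$, property (U) also applies to maps of $E(X)$. It remains to show $s\le b+\kappa/2$.

Given $X$, let $R$ have the law of $F(X)$ conditioned on the success event in (L). Its divergence from the product law of $F(X)$ is $o(N)$. The inequality of Marton (1986) states that a law at divergence $D$ from a product law on $N$ coordinates can be coupled to it with expected Hamming distance at most $\sqrt{ND}$.

Combine this with the coordinatewise coupling from Lemma A.2. Then $R$ differs from a post-processing of $U=E^{(N)}(X)$ in at most $(\theta+o(1))N$ coordinates on average. Fano's inequality and concavity give $H(R\mid U)\le\delta N$ for large $N$.

By Lemma A.3, some $k<\lceil\varepsilon N\rceil$ has $I(R;X_v\mid v,U,G_k)\le\delta/\varepsilon$. Resample $R$ from its conditional law given $(v,U,G_k)$, and play $\phi_N(R)_v$. By Pinsker's inequality, this earns at least $s-o(1)-\sqrt{\delta/\varepsilon}$. Hence $b\ge s-\kappa/2$. ∎

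### A.4 Proof of Theorem 3.1

If the theorem fails, there is a sequence of models with $S\le\alpha N+o(N)$, $T=o(N)$, and accuracy at least some $a_*>\Phi(\alpha)$. By averaging, we take them deterministic. We may assume that they make exactly $T\ge1$ calls, on distinct names.

▶ **Step 1: fixing the weights.** The worlds on which the conditional accuracy is at least $a_*-1/N$ have probability at least $1/N$. Those whose empirical distribution is farther than $N^{-1/3}$ from $p$ have probability $o(1/N)$.

Apply the pigeonhole principle to the weights and the empirical distribution. We obtain sets $\Omega_N$ of probability at least $2^{-\alpha N-o(N)}$, whose worlds share the same weights and the same empirical distribution $p_N\to p$. Each of these worlds has accuracy at least $a_*-1/N$. Refining by Lemma A.4 preserves all of this.

From now on, $X$ is uniform on the refined set, and the weights are a constant. Each world in the set has $p^{\otimes N}$-probability at most $2^{-NH(p_N)}$, so
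$$H(X)\ge NH(p_N)-\alpha N-o(N).\tag{1}$$

▶ **Step 2: extracting a schedule.** Fix $\varepsilon\in(0,1)$, put $G=G_{\lceil\varepsilon N\rceil}$, and let $v$ be uniform. For a channel $A$, define a channel $\mathcal Z(A)$ as follows. On input $x$, it outputs $(v,G,A(X)_{-v})$ conditioned on $X_v=x$, where $-v$ omits coordinate $v$. The map $\mathcal Z$ is monotone.

Let $D_0$ reveal its input with probability $\varepsilon$ and nothing otherwise. Set
$$B_j=\mathcal Z(D_{j-1})\otimes D_{j-1},\qquad D_j=\mathcal P(B_j)^\varepsilon.$$
These channels have finite outputs, and $D_{j-1}\preceq D_j$ by induction.

Fix $L$. Independently for each name $u$, generate observations $W^0_u,\dots,W^{L-1}_u$ of $X_u$ through $D_0,\dots,D_{L-1}$, each a post-processing of the next. Put $W^L_u=X_u$. Append to each $W^j_u$ all the earlier ones, which leaves its channel equivalent. Write
$$\xi=X_v,\qquad e_j=W^j_v,\qquad Z^j=(v,G,W^{j-1}_{-v}),$$
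with $Z^0$ constant. The $Z^j$ are nested, and are independent of the $e_j$ given $\xi$.

Use their conditional law given $\xi$ as a schedule, and add one independent $D_0$-observation to the first hint. By induction, the beliefs of this schedule are the $B_j$ above. Under the input law $p_N$, its cost is $I(\xi;e_0)+\Sigma$, where
$$\begin{aligned}
\Sigma&=\sum_{j=1}^L\big[I(\xi;Z^j\mid e_{j-1})-I(\xi;Z^{j-1}\mid e_{j-1})\big]\\
&=\sum_{j=1}^L\big[I(\xi;Z^j\mid e_{j-1})-I(\xi;Z^j\mid e_j)\big]
=\sum_{j=1}^LI(e_j;Z^j\mid e_{j-1}).
\end{aligned}$$
The second equality holds because $e_L$ contains $\xi$. The third uses conditional independence. Subadditivity of entropy gives
$$\begin{aligned}
I(e_j;Z^j\mid e_{j-1})&=H(e_j\mid e_{j-1})-\frac1N\sum_uH(W_u^j\mid G,W^{j-1})\\
&\le H(e_j\mid e_{j-1})-\frac1NH(W^j\mid G,W^{j-1}).
\end{aligned}$$
Sum over $j$, and use $H(W^L\mid X,G,W^0)=NH(e_L\mid\xi,e_0)$. This yields $\Sigma\le H(\xi\mid e_0)-H(X\mid G,W^0)/N$. By (1), the cost is at most
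$$H(p_N)-\frac{H(X)-I(X;G,W^0)}N\le\alpha+2\varepsilon\log q+o(1),\tag{2}$$
uniformly in $L$.

With the channels held fixed, each cost term is nonnegative and concave in the input law. Since $p_N\ge(1-o(1))p$ coordinatewise, the final bound in (2) also holds under $p$.

▶ **Step 3: passing to a fixed point.** For each $N$, the sequence $D_j$ converges. Choose $L=L_N$ so that $D_{L-1}$ and $D_L$ are within distance $1/N$. Along a subsequence, $D_{L-1}\to E$ and $B_L\to B$. Continuity and (2) give
$$E=\mathcal P(B)^\varepsilon,\qquad\operatorname{acc}(B)\le\Phi(\alpha+2\varepsilon\log q).\tag{3}$$

Observing $(v,G,D_{L-1}(X))$ amounts to observing $X_v$ through $B_L$. So Lemma A.4 applies with $b=\operatorname{val}_f(B)$, for every payoff $f$.

Put $K=\lceil\sqrt{TN}\rceil=o(N)$. Let $\mathcal H_t$ consist of $o$ and the first $t$ pages read. Generate $E(X)$ and fresh pins $G_K$, independently of the corpus given $X$. The model sees neither.

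Condition on $o$, all links and the pinned names, which are independent of $(X,E(X))$. Then $(\mathcal H_T,G_K)$ takes at most $|\mathcal Y|^Tq^K=2^{o(N)}$ values. A union bound in Lemma A.4 shows that, for fixed $f$ and $\kappa>0$,
$$\Pr\big[\bar f(X,a)>\operatorname{val}_f(B)+\kappa\big]\le2^{-\Omega(N)},\tag{4}$$
uniformly over all action vectors $a$ computed from $(\mathcal H_T,G_K,E(X))$.

▶ **Step 4: beliefs stay below the fixed point.** Let $U_t$ consist of $\mathcal H_t$ and the observations $E(X)_w$ for all names $w$ not yet called. Fix $t<T$ and $k<K$. Let $u$ be the next name called, which is a function of $\mathcal H_t$. Let $U$ be $U_t$ with $E(X)_u$ removed, and put $J=(U,G_k)$.

Let $\pi_w$ be the law of $X_w$ given $J$, and let $\Lambda_J=\frac1N\sum_w\delta_{\pi_w}$. This law has mean $p_N$. Call $J$ *good* if
$$\mathcal P(\Lambda_J)\preceq\mathcal P(B)^{\varepsilon/2}.\tag{5}$$
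We claim that $J$ is good with probability $1-2^{-\Omega(N)}$, uniformly in $t$ and $k$.

There are finitely many payoffs and a $\kappa>0$ such that (5) holds for any law $\Lambda$ whose mean is within $\kappa$ of $p$ and which satisfies $\operatorname{val}_f(\Lambda)\le\operatorname{val}_f(B)+2\kappa$ for those payoffs. Otherwise, a sequence of counterexamples $\Lambda_n$ would converge to a channel $\Lambda\preceq B$. Continuity and Lemma A.1 would then give $\mathcal P(\Lambda_n)\preceq\mathcal P(\Lambda)^{\varepsilon/2}\preceq\mathcal P(B)^{\varepsilon/2}$ for large $n$, a contradiction.

For each of these payoffs, $\operatorname{val}_f(\Lambda_J)=\mathbb E[\bar f(X,a)\mid J]$, where $a$ is the vector of Bayes actions given $J$. If this exceeds $\operatorname{val}_f(B)+2\kappa$, the event in (4) has conditional probability at least $\kappa$. Markov's inequality proves the claim.

▶ **Step 5: exchanging one observation for one page.** Fix $\gamma\in(0,1)$ and use the loss
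$$\ell(x,a)=-a(x)+\gamma\|a\|_2^2,\qquad a\in\Delta.$$
Let $\rho_t$ be the Bayes risk for $X_o$ given $(U_t,G_k)$, averaged over $0\le k<K$. We show that
$$\rho_{t+1}\ge\rho_t-O(1/K)-2^{-\Omega(N)},\tag{6}$$
with constants independent of $t$.

The information at time $t$ is $(J,E(X)_u)$. At time $t+1$ it is $J$ and the page of $u$. Given $(X,J)$, both $E(X)_u$ and this page still have their original laws, because $u$ has not been called and the model never sees $E(X)$.

Condition on $J$. Let $P$ be the joint law of $(X_o,X_u)$, the links $v_i$ of the page, their values, and its text. Define $\tilde P$ in the same way, except that the linked values are drawn independently from $\pi_{v_i}$ before the text is generated. Lemma A.3 with $R=(X_o,X_u)$ gives
$$\frac1K\sum_{k<K}\mathbb E\,\mathrm{KL}(P\|\tilde P)\le\frac{(d^2+2d)\log q}K.\tag{7}$$
Under $\tilde P$, the page is independent of $X_o$ given $X_u$. As a channel from $X_u$, it is equivalent to $\mathcal P(\Lambda_J)$.

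Let $a^*$ be the Bayes action given $(J,X_u)$. For any action $a$ computed from the page, define the regret $\Gamma=\ell(X_o,a)-\ell(X_o,a^*)$. Strong convexity and the optimality of $a^*$ give $\tilde{\mathbb E}\Gamma\ge\gamma\,\tilde{\mathbb E}\|a-a^*\|_2^2$. Also $|\Gamma|\le\min\{2,\,3\|a-a^*\|_2\}$. Hence
$$\tilde{\mathbb E}\Gamma^2\le\frac9\gamma\,\tilde{\mathbb E}\Gamma.$$

We now change measure, as in fast-rate learning bounds (Zhang, 2006). Put $s=\varepsilon\gamma/18$. The Donsker–Varadhan inequality, with $e^{-z}\le1-z+z^2$ for $|z|\le1$, gives
$$-s\,\mathbb E_P\Gamma\le\mathrm{KL}(P\|\tilde P)+\ln\tilde{\mathbb E}e^{-s\Gamma}\le\mathrm{KL}(P\|\tilde P)-s(1-\varepsilon/2)\,\tilde{\mathbb E}\Gamma.$$

For a channel $A$ applied to $X_u$, let $\operatorname{reg}(A)$ be the least expected regret of an action computed from its output. This quantity is nonincreasing along $\preceq$, and $\operatorname{reg}(A^\theta)=(1-\theta)\operatorname{reg}(A)$. For good $J$, (3) and (5) give $\mathcal P(\Lambda_J)^{\varepsilon/2}\preceq E$. Therefore
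$$\mathbb E_P\Gamma\ \ge\ \operatorname{reg}\big(\mathcal P(\Lambda_J)^{\varepsilon/2}\big)-\frac{\mathrm{KL}(P\|\tilde P)}s\ \ge\ \operatorname{reg}(E)-\frac{\mathrm{KL}(P\|\tilde P)}s.$$

All these regrets have the same baseline $\mathbb E[\ell(X_o,a^*)\mid J]$. So for good $J$, the exchange lowers the conditional Bayes risk by at most $\mathrm{KL}(P\|\tilde P)/s$. For other $J$, it lowers it by at most $2$. Averaging with (7) and Step 4 proves (6).

▶ **Step 6: conclusion.** Since $T/K\to0$, summing (6) gives $\rho_T\ge\rho_0-o(1)$. Applying (4) to $f(x,a)=\mathbf 1\{x=a\}$ gives $\rho_0\ge-\operatorname{acc}(B)-o(1)$. The model's own guess is a function of $\mathcal H_T$, so $\rho_T\le-a_*+\gamma+o(1)$. With (3),
$$a_*\le\Phi(\alpha+2\varepsilon\log q)+\gamma.$$
Letting $\gamma$ and $\varepsilon$ tend to zero gives $a_*\le\Phi(\alpha)$, a contradiction. ∎

### A.5 Proof of Corollary 4.3

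*Upper bound.* A search on $u$ simulates a page for $\Phi_m$ as follows. Discard the documents already seen. Randomly reduce the remaining count to the conditioned Poisson law, which is stochastically smaller, and fill the unused links at random. For a constant number of calls, the total variation error is $O(1/N)$. Theorem 4.1 then applies for each $m$.

*Lower bound.* Take a sequence of search models with $\alpha N+o(N)$ bits and $1\le T=o(N)$ calls. Pages with an unconditioned $\mathrm{Poisson}(\lambda)$ count simulate search exactly. On a first call to $u$, discard the documents that list a previously searched name. Keep each other document with probability one over the number of times it lists $u$. Then add the previously returned documents that list $u$.

Let $\theta_m=\Pr[\mathrm{Poisson}(\lambda)>m]$. Modify the page law of $\Phi_m$ so that it also reveals $X_u$ with probability $\theta_m$. This law simulates the unconditioned pages. When $X_u$ is revealed, draw a count conditioned to exceed $m$, and generate the documents from $X_u$ and fresh pins. The expected number of pins used is $O(T)$. Storing the values of $\lceil\sqrt{TN}\rceil$ pins, at positions given by shared randomness, costs $o(N)$ bits and suffices with probability $1-o(1)$.

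Theorem 3.1 now applies to the modified law, whose page operator is $B\mapsto\mathcal P(B)^{\theta_m}$. Any schedule for it becomes a schedule for the original law once the revealing observation is moved into the first hint. By induction, the beliefs only improve. The cost grows by at most $\theta_m\log q$, because
$$I(V;Z_j\mid Z^{j-1},E)=H(Z_j\mid Z^{j-1},E)-H(Z_j\mid Z^{j-1},V)$$
does not increase when $E$ improves. The limiting accuracy is thus at most $\Phi_m(\alpha+\theta_m\log q)$. Letting $m\to\infty$ completes the proof. ∎
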